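# Sampling and discarding in chance-constrained optimization: a counting proof of feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campi and Garatti bounded the probability that a convex program with $N$ independently sampled constraints, $k$ of which are discarded, returns a point that is infeasible for the underlying chance-constrained problem. Their bound holds for any removal rule, provided that finite subproblems have unique solutions and that the returned point violates the discarded constraints. Its proof rests on their earlier theorem for $k=0$, which carries most of the difficulty.

This paper gives a short, self-contained proof for all $k\ge 0$ at once, degenerate problems included. After a slight enlargement of finitely many constraints in $\mathbb R^d$, the $d$ constraints with the least slack determine the solution. Counting subsets in two ways then gives a deterministic form of the bound, and the law of large numbers gives the theorem. Helly's theorem, moment problems and Beta integrals are not used.

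**Keywords:** Chance-constrained optimization, Scenario approach, Constraint removal, Double counting.

## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$, $d\ge1$, be closed and convex, and let $\mathcal X_\delta\subseteq\mathbb R^d$ be closed convex sets indexed by the points $\delta$ of a probability space $(\Delta,\mathcal D,\mathbb P)$. The chance-constrained program at level $\epsilon$ is

$$
\mathrm{CCP}_\epsilon:\quad \min_{x\in\mathcal X}c^Tx\quad\text{subject to: }\ \mathbb P\{\delta: x\notin\mathcal X_\delta\}\le\epsilon. \tag{1}
$$

This program is usually non-convex. A practical substitute is to draw $N$ constraints at random, discard $k$ of them to lower the cost, and solve the convex program that remains. The main theorem of Campi and Garatti [6, Theorem 1] bounds the probability that the resulting point is infeasible for (1).

### 1.1 Objectives of this paper

The aim is to prove that theorem from first principles. The proof turns on one observation:

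> if finitely many convex constraints in $\mathbb R^d$ are enlarged by generic margins, then no point lies on the boundary of more than $d$ of them.

After the enlargement, every set of at least $d$ constraints is represented by its $d$ tightest members. This partitions the sets of constraints into classes whose sizes do not depend on the optimization problem, and the bound can be read off from the partition.

### 1.2 Related literature

The proof in [6] reduces the theorem to its case $k=0$, which it quotes from [5]. The proof in [5] starts from the Helly-type bound on the number of support constraints [1]. It solves a moment problem for fully-supported programs, extends the result by means of "ball-solutions", and removes degeneracy by "heating" and "cooling" the random program.

Calafiore [2] gives another treatment of convex programs with violated constraints. His recent paper [3] has a short abstract version of the moment argument, and pads small support sets by means of random marks. Its hypotheses require the minimal determining set of constraints to be unique, which excludes degenerate programs. According to [4, Section 1.2], Zhang and Yang proved the case $k=0$ without the nonempty-interior condition of [5, 6]. I know their work only through that account and make no comparison with its proof.

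Several ideas used below come from earlier work.

- Ranking constraints by slack is a finite counterpart of the ball-solutions of [5]. Perturbing away degeneracy, and adding a small quadratic term to the cost, are standard devices.
- The count in Step 3 of Section 4.2 is known for nondegenerate problems in computational geometry; see Clarkson [7] and especially Gärtner and Welzl [8].
- Summing over the possible discarded sets follows [6].
- Passing from a finite population to independent samples is also done in [4], for a different bound.

The contribution here is the short complete route. It rests on a deterministic general-position step that replaces both the bound on support constraints and the perturbation of the random program.

### 1.3 Structure of the paper

Section 2 states the theorem. Section 3 states its finite form and compares the proof with the original one. Section 4 contains the whole proof, and Appendix A works through a small degenerate example.

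## 2 Sampling and discarding: the feasibility result

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent, each with law $\mathbb P$.

**Assumption 1.** *For every finite $F\subseteq\Delta$, the program*

$$
\min_{x\in\mathcal X}c^Tx\quad\text{subject to: }\ x\in\mathcal X_\delta,\ \ \delta\in F, \tag{2}
$$

*has exactly one solution.*

In [6] the feasible set of (2) must also have nonempty interior. That condition is not needed here. For a finite set $S$ of indices, $x_S$ denotes the solution of (2) with $F=\{\delta^{(i)}:i\in S\}$.

**Definition 1.** *Let $0\le k<N$. A removal rule $\mathcal A$ assigns to each sample a set of $k$ indices in $\{1,\dots,N\}$. The point returned is $x^*=x_S$, where $S$ consists of the other $N-k$ indices.*

**Assumption 2.** *With probability one, $x^*\notin\mathcal X_{\delta^{(i)}}$ for every removed index $i$.*

**Definition 2 (violation probability).** *For $x\in\mathcal X$, put $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$.*

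As in [6], events defined by the sampled programs and the removal rule are taken to be measurable.

**Theorem 1 (Campi and Garatti).** *Under Assumptions 1 and 2, for every $\epsilon\in[0,1]$,*

$$
\mathbb P^N\{V(x^*)>\epsilon\}\ \le\ \binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}, \tag{3}
$$

*where terms with $i>N$ are zero. In particular, if the right-hand side is at most $\beta$, then $x^*$ is feasible for $\mathrm{CCP}_\epsilon$ with probability at least $1-\beta$.*

## 3 Remarks on Theorem 1

### 3.1 A finite form of bound (3)

Theorem 1 is the limit of a statement with no probability in it. Fix integers $M\ge N\ge k+d$ and $0\le m\le M$, and any points $\delta^{(1)},\dots,\delta^{(M)}\in\Delta$, not necessarily distinct. Write $H=\{1,\dots,M\}$.

Call an $N$-element set $R\subseteq H$ *bad* if it has a subset $S$ of size $N-k$ such that $x_S$ violates all $k$ constraints in $R\setminus S$, and violates more than $m$ constraints of $H$ in total.

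**Proposition 1.** *Under Assumption 1, the number of bad sets is at most*

$$
\binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\binom mi\binom{M-m}{N-i}. \tag{4}
$$

### 3.2 A comparison with the original proof

Table 1 shows what replaces each part of the proof in [5, 6]. The one added step is the passage to the limit in Section 4.1. The perturbed programs are deterministic and never appear inside a probability, so they raise no question of measurability.

| In [5, 6] | In Section 4.2 |
|---|---|
| Helly-type bound on support constraints; heating and cooling of the random program | One generic enlargement of finitely many sets (Step 1) |
| Ball-solutions | Sorting by slack (Step 2) |
| Uniqueness in a moment problem | Comparing coefficients of a polynomial (Step 3) |
| Conditioning, stochastic dominance and Beta integrals | A product of three binomial coefficients (Step 4) |

Table 1: Ingredients of the two proofs.

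Step 1 uses the dimension of the space directly, and some use of it is unavoidable. Calafiore [4] shows that in degenerate problems $d$ cannot in general be replaced by a bound on the number of constraints needed to determine the solution, even when $k=0$.

## 4 Proofs

### 4.1 Proof of Theorem 1 from Proposition 1

If $N<k+d$, the sum in (3) equals $1$ and there is nothing to prove. So let $N\ge k+d$, and extend the sample to an infinite independent sequence with law $\mathbb P$.

For $M\ge N$, put $m=\lfloor\epsilon M\rfloor$, and let $E_M$ be the event that $\{1,\dots,N\}$ is bad for $\delta^{(1)},\dots,\delta^{(M)}$. By symmetry, all $N$-element subsets of $H$ are equally likely to be bad. Proposition 1 therefore gives

$$
\Pr(E_M)\le\binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\frac{\binom mi\binom{M-m}{N-i}}{\binom MN}.
$$

Since $m/M\to\epsilon$, this bound tends to the right-hand side of (3) as $M\to\infty$.

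Given the first $N$ scenarios, the strong law of large numbers shows that the fraction of the first $M$ constraints violated by $x^*$ tends almost surely to $V(x^*)$. By Assumption 2, it follows that $E_M$ holds for all large $M$, almost surely on the event $\{V(x^*)>\epsilon\}$. Fatou's lemma gives $\mathbb P^N\{V(x^*)>\epsilon\}\le\liminf_M\Pr(E_M)$, which proves (3). $\square$

### 4.2 Proof of Proposition 1

Write $\mathcal X_i=\mathcal X_{\delta^{(i)}}$. Intersecting $\mathcal X$ with a closed ball that contains all the points $x_S$, $S\subseteq H$, changes none of them. We may thus assume that $\mathcal X$ is compact.

**Step 1: enlarging the constraints.** For $\tau>0$ and margins $\eta\in(0,\tau)^M$, define the *slack* of constraint $i$ at $x$ by

$$
s_i(x)=\eta_i-\operatorname{dist}(x,\mathcal X_i).
$$

This function is continuous and concave. For $S\subseteq H$, let $y_S$ solve

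$$
\min_{x\in\mathcal X}\ c^Tx+\tau\|x\|^2\quad\text{subject to: }\ s_i(x)\ge0,\ \ i\in S. \tag{5}
$$

The feasible set is compact and convex and contains $x_S$, and the cost is strictly convex. So $y_S$ exists and is unique. We claim that $\tau$ and $\eta$ can be chosen so that:

**(a)** at each $x\in\mathcal X$, at most $d$ of the slacks are zero;

**(b)** for all $S\subseteq H$ and $i\in H$, if $x_S\notin\mathcal X_i$ then $s_i(y_S)<0$.

For any set $A$ of $d+1$ indices, the map $x\mapsto(\operatorname{dist}(x,\mathcal X_i))_{i\in A}$ sends $\mathcal X$ to a set of volume zero in $\mathbb R^{d+1}$. Indeed, as $h\to0$, the set $\mathcal X$ is covered by $O(h^{-d})$ sets of diameter $h$, and each of these is mapped into a cube of volume $h^{d+1}$. Property (a) fails only if $(\eta_i)_{i\in A}$ lies in this image for some $A$. Hence (a) holds for almost every $\eta$. Choose one such $\eta\in(0,\tau)^M$ for each $\tau$.

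Now let $\tau\to0$. Since $x_S$ is feasible for (5),

$$
c^Ty_S\le c^Tx_S+\tau\|x_S\|^2,\qquad\text{while}\qquad\operatorname{dist}(y_S,\mathcal X_i)\le\tau\ \text{ for } i\in S.
$$

Every limit point of $y_S$ therefore solves the original program for $S$, and so equals $x_S$. By compactness $y_S\to x_S$. Thus $s_i(y_S)\to-\operatorname{dist}(x_S,\mathcal X_i)$, which is negative when $x_S\notin\mathcal X_i$. There are finitely many pairs $(S,i)$, so (b) holds for small $\tau$. Fix such a $\tau$.

**Step 2: the $d$ tightest constraints.** The *list at $x$* is the set $H$ sorted by increasing slack $s_i(x)$, with ties broken by index. For a $d$-element set $B\subseteq H$, consider the list at $y_B$. Let $r(B)$ be the position in it of the last member of $B$, and let $L(B)$ be the set of the $M-r(B)$ later indices. The members of $B$ have nonnegative slack at $y_B$, so

$$
s_i(y_B)\ge0\qquad\text{for all } i\in B\cup L(B). \tag{6}
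$$

We claim that *for each $S\subseteq H$ with $|S|\ge d$ there is exactly one $d$-element set $B$ such that*

$$
B\subseteq S\subseteq B\cup L(B), \tag{7}
$$

*and that this set satisfies $y_B=y_S$.*

Suppose that (7) holds. By (6), the minimizer $y_B$ remains feasible when the constraints in $S\setminus B$ are added, so $y_B=y_S$. Then (7) says that $B$ consists of the first $d$ members of $S$ in the list at $y_S$. This proves uniqueness.

For existence, let $B$ be those first $d$ members. At $y_S$ the slacks indexed by $S$ are nonnegative, and by (a) at most $d$ of them are zero. Those indexed by $S\setminus B$ are therefore positive at $y_S$, and hence near $y_S$. So $y_S$ is a local minimizer of the program (5) for $B$. That program is convex, so $y_S=y_B$, and (7) follows.

**Step 3: counting in two ways.** Sum $t^{|S|-d}$ over all $S\subseteq H$ with $|S|\ge d$. Group the sets $S$ first by the set $B$ in (7), and then by the value $r$ of their $d$-th smallest element. This gives

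$$
\sum_{|B|=d}(1+t)^{M-r(B)}\ =\ \sum_{|S|\ge d}t^{|S|-d}\ =\ \sum_{r=d}^M\binom{r-1}{d-1}(1+t)^{M-r}.
$$

Comparing coefficients of the powers of $1+t$, we obtain

$$
\#\{B: r(B)=r\}=\binom{r-1}{d-1},\qquad d\le r\le M. \tag{8}
$$

**Step 4: counting the bad sets.** Let $R$ be bad, with $S$ as in the definition. Let $B$ be given by (7), and put $r=r(B)$. By (b), the constraints violated by $x_S$ have negative slack at $y_S=y_B$. By (6), they lie among the $r-d$ indices outside $B\cup L(B)$.

Consequently $r>m$ and $r\ge k+d$. Moreover, $R$ consists of the set $B$, of $k$ indices outside $B\cup L(B)$, and of $N-k-d$ indices in $L(B)$. By (8), the number of bad sets is at most

$$
\sum_r\binom{r-1}{d-1}\binom{r-d}{k}\binom{M-r}{N-k-d}
=\binom{k+d-1}{k}\sum_r\binom{r-1}{k+d-1}\binom{M-r}{N-k-d},
$$

where $r$ runs from $\max\{m+1,k+d\}$ to $M$, and the equality holds term by term.

The last sum counts the $N$-element subsets of $H$ whose $(k+d)$-th smallest element $r$ exceeds $m$. These are exactly the subsets with at most $k+d-1$ elements in $\{1,\dots,m\}$, and their number is the sum in (4). $\square$

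## Appendix

### A An illustrative example

Take $d=1$ and $M=4$, and minimize $x$ over $[0,1]$ with the constraints $x\ge\frac12$, $x\ge\frac12$, $x\ge0$, $x\ge0$. The example has both features that complicate the original proof. The first two constraints coincide, so the program is degenerate. The last two never affect the solution, so it is not fully-supported.

Choose margins $0<\eta_1<\eta_2<\eta_3<\eta_4<\tau<\frac12$. Table 2 shows the result of Step 2.

| $B$ | $y_B$ | Slacks at $y_B$ | $r(B)$ | Number of constraints violated by $x_B$ |
|---|---|---|---|---|
| $\{1\}$ | $\frac12-\eta_1$ | $0,\ \eta_2-\eta_1,\ \eta_3,\ \eta_4$ | 1 | 0 |
| $\{2\}$ | $\frac12-\eta_2$ | $\eta_1-\eta_2,\ 0,\ \eta_3,\ \eta_4$ | 2 | 0 |
| $\{3\}$ | $0$ | $\eta_1-\frac12,\ \eta_2-\frac12,\ \eta_3,\ \eta_4$ | 3 | 2 |
| $\{4\}$ | $0$ | $\eta_1-\frac12,\ \eta_2-\frac12,\ \eta_3,\ \eta_4$ | 4 | 2 |

Table 2: Positions $r(B)$ in a degenerate example.

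Each position occurs exactly once, as (8) requires. The number of constraints violated in the original program is at most $r(B)-d$, as used in Step 4.
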